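# Data-Driven MPC from Stored Open-Loop Plans: Exact Worst-Case Horizon and Sample Complexity without Contraction

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider lookup policies built from horizon-$N$ Model Predictive Control (MPC) solutions for a $\gamma$-discounted problem with Lipschitz dynamics and costs on a compact invariant subset of $\mathbb R^d$. Pan, Castellano and Mallada bounded the cost of such a policy assuming a contraction condition, a lower bound on the first stage cost, and a dataset closed under the dynamics. We give a certificate that needs none of these and is never larger than theirs.

Suppose also that the terminal cost underestimates the optimal cost, and that the optimal cost at the end of each MPC plan is at most $C$ times that at its start. By storing whole plans, we reach relative error $\mu$ from finitely many MPC solves whenever $C\gamma^N\le\mu/(1+\mu)$. This threshold is exact in the worst case for methods that see the plant only through MPC plans, even under all the earlier assumptions. If the inequality is strict, the terminal cost is zero, and the stage cost is a positive definite quadratic, then $O(\log(1/\eta))$ solves suffice for fixed $\mu$ and $N$, where $\eta$ is the offset in the relative error. The earlier bound is $O(\eta^{-d})$ closed-loop trajectories.

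## I. INTRODUCTION

Model Predictive Control (MPC) approximates an infinite-horizon optimal controller by solving a finite-horizon problem at every step. Accuracy calls for a long horizon, and a long horizon may not fit within the sampling period. It is therefore attractive to solve the problems offline and reuse the solutions.

Explicit MPC does this exactly for constrained linear-quadratic problems [4]. For nonlinear systems, the MPC law has been approximated by neural networks [5], [6] and kernel methods [7]. Their guarantees rest on statistical validation or on regularity of the law itself.

A different approach stores solved instances and acts greedily with respect to an upper envelope of their values. It was developed for optimal demonstrations by Castellano et al. [2], [3]. Pan, Castellano and Mallada [1] extended it to *non-expert* demonstrations, produced by MPC with a finite horizon $N$. Their result, recalled in Section II-C, is the closest to ours. It requires $\gamma L_f<1$, where $\gamma$ is the discount factor and $L_f$ is the Lipschitz constant of the dynamics. Its horizon grows with $1/v$, where $v$ is a lower bound on the share of the MPC cost paid at the first stage. Each of its samples is a complete closed-loop trajectory, and the authors name the tightening of their sample bound as future work.

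We address two questions:

1. What is the shortest horizon whose demonstrations always suffice for a prescribed relative error?
2. How many MPC problems must be solved, and is contraction needed?

Several of our tools have precedents. Relaxed Bellman inequalities are standard in MPC analysis [8]–[10]. The benefit of applying several planned inputs is known from multistep MPC [11] and from non-stationary policies [12]. Chain policies [13], [14] concatenate stored input sequences for practical stabilization and reachability, and [13] obtains a sample count logarithmic in the target radius. Logarithmically spaced cells also appear in quantized stabilization [15]. The modulus of continuity of value functions without contraction is known [16], [17]. Our fixed-point constructions adapt Lipschitz value iteration [18] and min-max dynamic programming on cells [19], [20]. We use these tools to certify the relative cost of a stationary lookup policy.

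For Lipschitz problems on a compact invariant set, our contributions are as follows.

1. We prove a policy evaluation inequality for every $L_f$ and every finite set of transitions. It is at least as tight as [1, Theorem 1] (Theorem 1).
2. Under the tail bound of [1], with constant $C$, we achieve relative error $\mu$ whenever $C\gamma^N\le\mu/(1+\mu)$. The constant $v$ is not needed (Theorem 2).
3. We bound the number of single MPC solves. For stage costs that grow like a power of the norm and have a Lipschitz root, the bound is logarithmic in the offset $\eta$ of the relative error. With zero terminal cost and a strict horizon inequality, this holds for every $L_f$ (Theorem 3).
4. We show that the horizon threshold and the logarithm are both optimal in the worst case, for methods that learn only from MPC plans (Theorem 4).

Section II gives the setting and the Bellman inequalities. Section III presents the policy and the main results, and Section IV gives two examples. The longer proofs are in the appendices.

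## II. PRELIMINARIES

### A. Infinite-horizon optimal control problem

Consider the system
$$x_{t+1}=f(x_t,u_t),\qquad x_t\in\mathbb X,\quad u_t\in\mathbb U,\tag{1}$$
with $\mathbb X\subset\mathbb R^d$ and $\mathbb U$ compact. Fix a norm on $\mathbb R^d$. Let $D>0$ be the diameter of $\mathbb X$, and write $B(x,r)=\{y\in\mathbb X:\|y-x\|\le r\}$. For $\gamma\in(0,1)$, the optimal cost is
$$J(x_0)=\inf_{u_0,u_1,\dots}\ \sum_{t=0}^\infty\gamma^t\,l(x_t,u_t).\tag{2}$$

**Assumption 1 (Invariance and costs).** $f(\mathbb X\times\mathbb U)\subseteq\mathbb X$, and $l$ is non-negative and bounded.

**Assumption 2 (Lipschitz continuity).** There are $p\ge1$ and $L_f,L_l>0$ such that, for all $x,y\in\mathbb X$ and $u\in\mathbb U$,
$$\|f(x,u)-f(y,u)\|\le L_f\|x-y\|,\qquad |l(x,u)^{1/p}-l(y,u)^{1/p}|\le L_l\|x-y\|.$$

The setting of [1] is $p=1$. A quadratic cost $x^\top Sx+u^\top Ru$ with $S,R\succ0$ also satisfies Assumption 2 with $p=2$.

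Put $r^{(t)}=\min\{L_f^tr,D\}$ and
$$\omega_n(r)=L_l\Big(\sum_{t<n}\gamma^t\,(r^{(t)})^p\Big)^{1/p},\qquad\omega=\omega_\infty.\tag{3}$$
These functions are continuous, nondecreasing and zero at $0$. They are subadditive by Minkowski's inequality. For $r\in[0,D]$ we have $(r^{(m)})^{(t)}=r^{(m+t)}$. Hence, for $n\le\infty$,
$$\omega_m(r)^p+\gamma^m\omega_n(r^{(m)})^p=\omega_{m+n}(r)^p,\qquad \omega_n(r)\le L_l\Big(\sum_{t<n}(\gamma L_f^p)^t\Big)^{1/p}r.\tag{4}$$

The next lemma is the argument of [16], [17], applied to $p$-th roots.

**Lemma 1 (Continuity of optimal costs).** *Under Assumptions 1–2, $|J(x)^{1/p}-J(y)^{1/p}|\le\omega(\|x-y\|)$. The same bound holds with $\omega_n$ for the optimal $n$-step cost without terminal cost.*

*Proof.* Under a common input sequence, the trajectories from $x$ and $y$ are within $\|x-y\|^{(t)}$ of each other at time $t$. By Minkowski's inequality, the $p$-th roots of their $n$-step costs differ by at most $\omega_n(\|x-y\|)$. Take infima over the inputs. ∎

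### B. Goal of the paper

Let $J_\pi$ be the discounted cost of a policy $\pi:\mathbb X\to\mathbb U$. Given $\mu,\eta>0$, we adopt the criterion of [1]:
$$\sup_{x\in\mathbb X}\frac{J_\pi(x)-J(x)}{J(x)+\eta}\le\mu.\tag{5}$$

### C. Non-expert demonstrations

Demonstrations come from the problem
$$J_N(x_0)=\min_{u_0,\dots,u_{N-1}}\ \sum_{t<N}\gamma^tl(x_t,u_t)+\gamma^NF(x_N),\tag{6}$$
whose minimum is assumed to be attained. A *solve* at $x$ returns $J_N(x)$ and a fixed minimizing *plan*. The plan consists of the states $x_t^F(x)$, the inputs $u_t^F(x)$ and the stage costs. For $m\le N$, write
$$c_m(x)=\sum_{t<m}\gamma^t\,l\big(x_t^F(x),u_t^F(x)\big).$$

**Assumption 3 (Tail bound [1]).** $0\le F\le J$, and there is $C>0$ with
$$J(x_N^F(x))\le C\,J(x)\qquad\forall x\in\mathbb X.\tag{7}$$

We write $\theta=C\gamma^N$ throughout.

The analysis in [1] takes $p=1$ and stores only first inputs $u_j=u_0^F(x_j)$. In addition to Assumptions 1–3, it uses the following hypotheses.

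- **(H1)** $\gamma L_f<1$.
- **(H2)** $f$ is Lipschitz in $u$, and $J(x_t)\le J(x_0)$ along optimal trajectories.
- **(H3)** $c_1\ge vJ_N$ for some $v\in(0,1]$.
- **(H4)** $J_N^{1/p}$ is $L_J$-Lipschitz.
- **(H5)** The successor $f(x_j,u_j)$ of every stored state is stored.

Given $\delta\in(0,1)$, it imposes a horizon condition which implies
$$0<\frac{\theta}{v(1-\theta-\gamma^N)}\le1-\delta.\tag{8}$$
Theorem 1 of [1] first concludes that
$$\delta\,c_1(x)\le J_N(x)-\gamma J_N(x_1^F(x)).\tag{9}$$
It then shows that, for $\lambda\ge\delta L_l/(1-\gamma L_f)$, the function
$$J_{\rm ub}^\lambda(x)=\delta^{-1}\min_j\{J_N(x_j)+\lambda\|x-x_j\|\}\tag{10}$$
bounds the cost of the policy that applies the minimizing $u_j$. For $\delta>1/(1+\mu)$, Theorem 2 of [1] obtains (5) from
$$O\Big(N_{\rm cover}\Big(\frac{\mu\eta}{\delta^{-1}\lambda+(1+\mu)L_J}\Big)\Big)\tag{11}$$
closed-loop trajectories. Here $N_{\rm cover}(r)$ is the number of balls of radius $r$ needed to cover $\mathbb X$. By (8), this guarantee requires $\theta<v\mu/(1+\mu)$.

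We assume none of (H1)–(H5) unless we say so. In place of (9), we use an inequality over $m$ steps of a plan.

**Definition 1 (Bellman bound).** Let $1\le m\le N$ and $\beta,K\ge1$. Let $\psi$ be continuous and nondecreasing with $\psi(0)=0$. A function $V:\mathbb X\to[0,\infty)$ is a *Bellman bound* with parameters $(m,\beta,K,\psi)$ if, for all $x,y\in\mathbb X$,
$$c_m(x)+\gamma^mV(x_m^F(x))\le V(x)\le\min\{\beta J(x),\,Kc_m(x)\}\tag{12}$$
and $|V(x)^{1/p}-V(y)^{1/p}|\le\psi(\|x-y\|)$.

Our algorithm uses only the parameters. It never evaluates $V$.

**Proposition 1 (Three Bellman bounds).** *Let Assumptions 1–3 hold with $\theta<1$. Each of the following is a Bellman bound.*

*(a) $V=\beta J$, where $\beta=1/(1-\theta)$, with parameters $(N,\beta,\beta^2,\beta^{1/p}\omega)$.*

*(b) If $F=0$ and $\theta+\theta^k<1$ for an integer $k\ge1$: $V=\beta J_{kN}$, where $\beta=\frac{1-\theta^k}{1-\theta-\theta^k}$, with parameters $(N,\beta,\beta^2,\beta^{1/p}\omega_{kN})$.*

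*(c) If (H3) and (H4) hold and $\beta^{-1}:=1-\frac{\theta}{v(1-\theta)}>0$: $V=\beta J_N$, with parameters $(1,\beta,\beta/v,\ r\mapsto\beta^{1/p}L_Jr)$.*

The proof is in Appendix I. In (b), $J_{kN}$ is the optimal $kN$-step cost. It appears only in the analysis, and all solves have horizon $N$.

## III. DATA-DRIVEN POLICY

### A. Nonparametric policy

A dataset $\mathcal D$ is a finite nonempty set of transitions $(x_j,u_j,l_j,x_j^+)$, where $l_j=l(x_j,u_j)$ and $x_j^+=f(x_j,u_j)$. The inputs $u_j$ are arbitrary.

**Definition 2 (Policy and valid scores).** Given score functions $s_j:[0,D]\to[0,\infty)$, set
$$W(x)=\min_js_j(\|x-x_j\|),\qquad\pi_{\mathcal D}(x)=u_{j(x)},\tag{13}$$
where $j(x)$ is any minimizer. The scores are *valid* if, for all $j$ and $r\in[0,D]$,
$$s_j(r)\ge\big(l_j^{1/p}+L_lr\big)^p+\gamma\sup_{y\in B(x_j^+,\,r^{(1)})}W(y).\tag{14}$$

The policy of [1] corresponds to the affine scores in (10).

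### B. Policy evaluation bound

**Theorem 1 (Policy evaluation inequality).** *Let Assumptions 1–2 hold, with any $L_f$, and let $\mathcal D$ be any dataset.*

*(i) Valid scores give $J_{\pi_{\mathcal D}}\le W$ on $\mathbb X$.*

*(ii) The equations*
$$a_j^p=l_j+\gamma\min_k\big(a_k+\omega(\|x_j^+-x_k\|)\big)^p\tag{15}$$
*have a unique non-negative solution, and the scores $s_j(r)=(a_j+\omega(r))^p$ are valid. The resulting $W$ does not increase when transitions are added.*

*(iii) If $p=1$ and the hypotheses of [1, Theorem 1] hold, the function $W$ from (ii) satisfies $W\le J_{\rm ub}^\lambda$.*

*Proof.* **Step 1. Bellman inequality for $W$.** Fix $x$, and let $j=j(x)$ and $r=\|x-x_j\|$. Assumptions 1–2 give $l(x,u_j)\le(l_j^{1/p}+L_lr)^p$ and $f(x,u_j)\in B(x_j^+,r^{(1)})$. By (14),
$$l(x,u_j)+\gamma W(f(x,u_j))\le s_j(r)=W(x).$$
Sum this inequality along the closed loop with weights $\gamma^t$. Since $W\ge0$, (i) follows.

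**Step 2. Construction of valid scores.** Let $\Psi(a)_j$ be the $p$-th root of the right side of (15). The map $\Psi$ is monotone on non-negative vectors. By Minkowski's inequality,
$$\|\Psi(a)-\Psi(a')\|_\infty\le\gamma^{1/p}\|a-a'\|_\infty.$$
So $\Psi$ has a unique fixed point $a$, and its iterates converge to $a$.

Since $\omega$ is nondecreasing and subadditive, $W(y)^{1/p}\le W(x_j^+)^{1/p}+\omega(\|y-x_j^+\|)$. The right side of (14) is therefore at most
$$\big(l_j^{1/p}+L_lr\big)^p+\gamma\big(W(x_j^+)^{1/p}+\omega(r^{(1)})\big)^p\le\Big(\big(l_j+\gamma W(x_j^+)\big)^{1/p}+\omega(r)\Big)^p=s_j(r).$$
The inequality uses Minkowski's inequality and (4), and the equality is (15). Thus the scores are valid.

Let $a'$ be the solution for a larger dataset, restricted to the indices of $\mathcal D$. Its minima in (15) range over more terms, so $a'\le\Psi(a')$. Iterating gives $a'\le a$. Hence $W$ does not increase.

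**Step 3. Comparison with [1].** Put $\bar a_j=\delta^{-1}J_N(x_j)$. By (H5), $x_j^+=x_k$ for some $k$. Then (9) gives $\Psi(\bar a)_j\le l_j+\gamma\bar a_k\le\bar a_j$. Iterating gives $a\le\bar a$. Also, (4) and (H1) give
$$\omega(r)\le\frac{L_lr}{1-\gamma L_f}\le\delta^{-1}\lambda r.$$
Together these yield $W\le J_{\rm ub}^\lambda$. ∎

The same proof covers infinite datasets, with bounded sequences $a$, whenever the minima are attained.

**Remark 1 (Affine scores fail without contraction).** We adapt an example from [17]. Let $\mathbb X=[0,1]$, $\mathbb U=\{0,1\}$, $l=x$ and $F=0$. Let $f(x,0)=\min\{L_fx,1\}$ and $f(x,1)=0$. Then $J=J_N=x$, and the solver may return input $0$ at the origin and input $1$ elsewhere. Store only the transition at the origin.

Assumptions 1–3 and (H2)–(H5) hold with $p=L_l=1$, and $J_{\pi_{\mathcal D}}=\omega=W$. So the bound from Theorem 1(ii) is attained. If $\gamma L_f\ge1$, then $\omega(r)/r\to\infty$ as $r\to0$, and (10) fails to be an upper bound for every finite $\lambda$.

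### C. Adaptive sampling with performance guarantees

Fix a Bellman bound with $\beta\le1+\mu$, and define
$$\tau=1-\frac{\beta}{1+\mu},\qquad h=\frac{(1-\gamma^m)\,\beta\mu\eta}{1+\mu},$$
$$\Omega(r)=\psi(r)+\big(\omega_m(r)^p+\gamma^m\psi(r^{(m)})^p\big)^{1/p}.$$

**Algorithm 1 (Adaptive plan sampling).** Repeat the following steps, for $i=1,2,\dots$, until the cells cover $\mathbb X$.

1. Pick a point $x_i\in\mathbb X$ outside all earlier cells, and solve (6) once at $x_i$.
2. Store the first $m$ transitions $(x_{i,t},u_{i,t},l_{i,t},x_{i,t+1})$ of the plan, where $x_{i,0}=x_i$.
3. Create the cell $\mathbb X_i=B(x_i,r_i)$, where $r_i$ is the largest $r\in[0,D]$ with
$$\Omega(r)\le\frac{h+\tau c_m(x_i)}{p\,\big(h+Kc_m(x_i)\big)^{1-1/p}}.\tag{16}$$

For this dataset we use scores that exploit the coverage. Given a non-negative vector $w$ with one entry per cell, define backwards in $t$
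$$\begin{aligned}s_{i,m}(r)&=\max\{w_k:\ \mathbb X_k\cap B(x_{i,m},r)\ne\emptyset\},\\ s_{i,t}(r)&=\big(l_{i,t}^{1/p}+L_lr\big)^p+\gamma\,s_{i,t+1}(r^{(1)}),\qquad t<m.\end{aligned}\tag{17}$$
The map $\Phi(w)=(s_{i,0}(r_i))_i$ is monotone and is a $\gamma^m$-contraction in the maximum norm. Let $w$ be its fixed point, and give transition $(i,t)$ the score $s_{i,t}$. These scores are computed offline, and the policy (13) is a stationary lookup rule.

**Theorem 2 (Performance guarantees).** *Let Assumptions 1–2 hold, with any $L_f$. For any Bellman bound with $\beta\le1+\mu$, Algorithm 1 stops after finitely many solves, the scores (17) are valid, and*
$$J_{\pi_{\mathcal D}}\le W\le(1+\mu)J+\mu\eta\quad\text{on }\mathbb X.$$
*In particular, under Assumptions 1–3, the criterion (5) is met whenever*
$$C\gamma^N\le\frac{\mu}{1+\mu},\qquad\text{that is,}\qquad N\ge\frac{\log\big(C(1+1/\mu)\big)}{\log(1/\gamma)}.\tag{18}$$

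The proof is in Appendix II. Before rounding, the horizon in (18) is shorter than that of [1] by more than $\log(1/v)/\log(1/\gamma)$.

We next count the solves. Part of the result concerns costs with the growth property
$$l(x,u)\ge(q\|x\|)^p\quad\text{for some }q>0\text{ and all }x,u.\tag{19}$$
Positive definite quadratic costs satisfy (19) with $p=2$.

**Theorem 3 (Sample complexity).** *Let Assumptions 1–3 hold, and let $n$ be the number of solves in Algorithm 1.*

*(i) Let $p=1$. Then $n\le N_{\rm cover}(\bar r/2)$ in each of the following cases.*

- *Conditions (H1) and (18) hold, Proposition 1(a) is used, and*
$$\bar r=\frac{(1-\gamma^N)(1-\gamma L_f)\,\mu\eta}{2(1+\mu)L_l}.$$
- *$L_f$ is arbitrary, Proposition 1(c) applies with $\beta\le1+\mu$ and is used, and*
$$\bar r=\frac{(1-\gamma)\,\mu\eta}{(1+\mu)\big(L_l+(1+\gamma L_f)L_J\big)}.$$

*(ii) Let (19) hold, $F=0$, $C\gamma^N<\mu/(1+\mu)$ and $\eta\le1$. For every $L_f$, Proposition 1(b) with $k$ large enough gives*
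$$n=O\big(\log(2/\eta)\big),$$
*with a constant independent of $\eta$.*

*(iii) Let (19) hold and $\mu,\eta\le1$. Suppose either that $\gamma L_f^p<1$ and Proposition 1(a) is used, or that Proposition 1(c) applies and is used. If $\beta\le1+\mu/2$, then*
$$n=O\big(\mu^{-d}\log(2/\eta)\big).$$
*The constant depends only on $\mathbb X,d,p,q,\gamma,L_f,L_l$ and, in the second case, on $v$ and $L_J$.*

The proof is in Appendix III. The constant in (ii) depends on $\mu$, and it can grow exponentially with $N$ when $\gamma L_f^p>1$. All the bounds are exponential in $d$.

Part (i) has the same order in $\mu\eta$ as (11), although its radii can be smaller by constant factors. It counts single solves, whereas a trajectory satisfying (H5) needs infinitely many solves unless it is eventually periodic. The second case of (i) applies whenever the hypotheses of [1, Theorem 2] hold, even with (H1), (H2) and (H5) removed.

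**Remark 2 (Comparison for quadratic costs).** The coverage condition of [1] is also adaptive, but it cannot give a logarithmic count. It requires each $x$ to have a stored state $x_j$ with
$$(1+\mu)L_J\|x-x_j\|\le\mu(J_N(x_j)+\eta).$$
This implies $L_J\|x-x_j\|\le\mu(J_N(x)+\eta)$. Suppose the origin is interior to $\mathbb X$ and $J_N(x)=O(\|x\|^2)$. Then $B(0,\sqrt\eta)$ must be covered at resolution $O(\eta)$, which takes at least order $\eta^{-d/2}$ stored states.

### D. Lower bounds

A *learner* knows $\mathbb X,\mathbb U,\gamma,N,F$ and the constants in the assumptions. It accesses $f$ and $l$ only through solves, which it may choose adaptively and at random. It may output any policy, including one that uses inputs never demonstrated. Algorithm 1 and the algorithm of [1] are both learners.

Call a family of problems *hard* for a learner if the learner violates (5) with probability at least $1/2$ on some member.

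**Theorem 4 (Optimality).** *Fix $\gamma\in(0,1)$, $N\ge1$ and $C,\mu,\eta>0$. In each case below, there is a finite family of problems with $F=0$ that satisfy Assumptions 1–3 and (H1)–(H4), with $v=1$.*

*(i) If $C\gamma^N>\mu/(1+\mu)$, there is such a family with $p=1$ that is hard for every learner, whatever its number of solves.*

*(ii) There is such a family on $[0,1]^d$, with $p=1$ and $L_l=1$, that is hard for every learner using fewer than $\lfloor1/(4\mu\eta)\rfloor^d$ solves.*

*(iii) For $p\ge1$ and $\eta\le1$, there is such a family on $[0,1]^d$, with $L_l=2$ and satisfying (19) with $q=1$, that is hard for every learner using fewer than*
$$\lfloor1/(12\mu)\rfloor^d\,\big\lfloor p^{-1}\log_2(1/\eta)\big\rfloor$$
*solves.*

The proof is in Appendix IV. Since (H3) with $v=1$ implies (H3) for every smaller $v$, part (i) shows that (18) is the exact worst-case threshold in the setting of [1], for every $v$. Parts (ii) and (iii) match the orders in Theorem 3(i) and (iii). In particular, the order $(\mu\eta)^{-d}$ for the number of solves cannot be lowered without further structure such as (19).

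## IV. EXAMPLES

### A. First inputs are not enough

Theorem 2 reaches (18) by storing whole plans. The following example shows that first inputs alone cannot do so. It also shows that the lookup policy can outperform, by an arbitrarily large factor, the receding horizon controller whose solver produced its data.

**Proposition 2.** *For all $\mu,\eta,G>0$, there is a problem satisfying Assumptions 1–3 and (18) on which every policy with values in $\{u_0^F(x):x\in\mathbb X\}$ has relative error above $G$. This includes the receding horizon controller, and the policy of [1] for every dataset and every $\lambda$.*

*Proof.* Choose $N$ with $2/(N-1)<\mu/(1+\mu)$ and $N\ge3$. Take states $0,\dots,N$, inputs $\{0,1\}$ and $F=0$. Assumptions 1–2 hold for the finite problem below.

- At state $0$, input $0$ costs $1$ and stays. Input $1$ is free and moves to state $1$.
- At a state $j\ge1$, both inputs move to $\min\{j+1,N\}$. Input $0$ costs $1$ if $j\le N-2$, costs $2$ if $j=N-1$, and is free if $j=N$. Input $1$ costs one unit more.

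Let $\Gamma=\sum_{t<N}\gamma^t$. A plan from $0$ costs $\Gamma-1+\gamma^{N-1}$ if it leaves at once. It costs $\Gamma-\gamma^k$ if it leaves at a time $1\le k<N$, and $\Gamma$ if it never leaves. Here input $0$ is used after leaving, as is optimal. For $\gamma$ near $1$, the unique optimal plan therefore leaves at time $1$. It ends at state $N-1$, where $J=2$.

All other optimal plans use only input $0$ and end at state $N$, where $J=0$. Since $J(0)\ge J_N(0)=\Gamma-\gamma$, (7) holds with $C=2/(\Gamma-\gamma)$. This tends to $2/(N-1)$ as $\gamma\to1$, so (18) holds for $\gamma$ near $1$.

Every first input is $0$, so the policies in question have $J_\pi(0)=1/(1-\gamma)$. Leaving at once shows that $J(0)\le N$. The relative error tends to infinity as $\gamma\to1$. ∎

### B. Rocket landing constants

The rocket landing study in [1] uses $\gamma=0.8$ and $\mu=1.2$, with empirical constants $C=2.056$ and $v=0.232$. With these values, (8) and $\delta>1/(1+\mu)$ require $N\ge14$, while (18) holds from $N=6$.

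This compares only the two formulas. We have not simulated that model, checked its invariance, or re-estimated $C$ at the shorter horizon.

## V. CONCLUSION

For Lipschitz problems on a compact invariant set, a lookup policy can be certified without contraction and without closed trajectories. Under the tail bound, stored plans achieve relative error $\mu$ whenever $C\gamma^N\le\mu/(1+\mu)$, and no learner can guarantee this at a shorter horizon. Under the conditions of Theorem 3(ii) or (iii), the number of solves is logarithmic in $1/\eta$. We have not treated state constraints that violate invariance, or stochastic dynamics.

## APPENDIX I: PROOF OF PROPOSITION 1

Define the $N$-step Bellman operator
$$(TG)(x_0)=\inf_{u_0,\dots,u_{N-1}}\Big\{\sum_{t<N}\gamma^tl(x_t,u_t)+\gamma^NG(x_N)\Big\}.$$
It is monotone and concave in $G$, and $TJ=J$. Since $0\le F\le J$, we have $c_N\le J_N=TF\le J$.

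Write $z=x_N^F(x)$. By (7), $J(x)\le c_N(x)+\gamma^NJ(z)\le c_N(x)+\theta J(x)$. Hence
$$(1-\theta)J\le c_N\le J_N\le J.\tag{20}$$
The stated moduli follow from Lemma 1 and (H4), so it remains to check (12).

**Part (a).** We have
$$c_N(x)+\gamma^N\beta J(z)\le(1+\beta\theta)J(x)=\beta J(x).$$
Also $\beta J\le\beta^2c_N$ by (20).

**Part (b).** Here $J_{kN}=T^k0$. We show that $J_{kN}\ge(1-\theta^k)J$, by an induction in the style of [8]. The case $k=1$ is (20). Monotonicity and concavity then give
$$J_{(k+1)N}\ge T\big((1-\theta^k)J\big)\ge(1-\theta^k)J+\theta^kJ_N\ge(1-\theta^{k+1})J.$$
Since $c_N=J_N\le J_{kN}\le J$, it follows that
$$c_N(x)+\gamma^N\beta J_{kN}(z)\le J_{kN}(x)+\beta\theta J(x)\le\Big(1+\frac{\beta\theta}{1-\theta^k}\Big)J_{kN}(x)=\beta J_{kN}(x).$$
Finally, $\beta\ge1/(1-\theta)$, so $V\le\beta J\le\beta^2c_N$.

**Part (c).** The rest of the plan is an admissible input sequence from $x_1^F(x)$. Using this, then (7), then (20) and (H3), we get
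$$\begin{aligned}c_1(x)+\gamma J_N(x_1^F(x))&\le c_1(x)+\gamma J(x_1^F(x))\le c_N(x)+\gamma^NJ(z)\\&\le J_N(x)+\theta J(x)\le J_N(x)+\frac{\theta}{v(1-\theta)}\,c_1(x).\end{aligned}$$
Rearranging and multiplying by $\beta$ gives the first inequality in (12). The second follows from $J_N\le\min\{J,c_1/v\}$. ∎

## APPENDIX II: PROOF OF THEOREM 2

**Part 1. Termination.** Since $h>0$ and $c_m$ is bounded, the right side of (16) is bounded away from zero. The function $\Omega$ is continuous and $\Omega(0)=0$, so the radii have a positive lower bound. Moreover,
$$\|x_k-x_i\|>r_i\qquad\text{for }k>i.\tag{21}$$
By compactness of $\mathbb X$, the algorithm stops.

**Part 2. Validity.** Every $s_{i,t}$ is nondecreasing. Hence $W\le s_{k,0}(r_k)=w_k$ on $\mathbb X_k$. By (17), it suffices to show that $W(y)\le s_{i,t}(r)$ whenever $1\le t\le m$ and $y\in B(x_{i,t},r)$.

For $t<m$, this follows from (13), because transition $(i,t)$ is stored. For $t=m$, choose a cell $\mathbb X_k$ containing $y$. Then $W(y)\le w_k\le s_{i,m}(r)$. The scores are thus valid, and Theorem 1(i) gives $J_{\pi_{\mathcal D}}\le W$.

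**Part 3. Size of the certificate.** Let $b=(1+\mu)/\beta\ge1$, so that $\tau=1-1/b$ and $bh=(1-\gamma^m)\mu\eta$. Define
$$e_i=b\inf_{y\in\mathbb X_i}V(y)+\mu\eta.$$
We claim that $\Phi(e)\le e$. Fix $i$, and abbreviate $x=x_i$, $z=x_{i,m}$, $r=r_i$ and $c=c_m(x_i)$.

If $\mathbb X_k$ meets $B(z,r^{(m)})$, evaluating $V$ at a common point gives
$$e_k\le b\big(V(z)^{1/p}+\psi(r^{(m)})\big)^p+\mu\eta.$$
Unroll (17). Using $b\ge1$, then Minkowski's inequality, then (12), we obtain
$$\begin{aligned}\frac{\Phi(e)_i-\gamma^m\mu\eta}{b}&\le\sum_{t<m}\gamma^t\big((l_{i,t}/b)^{1/p}+L_lr^{(t)}\big)^p+\gamma^m\big(V(z)^{1/p}+\psi(r^{(m)})\big)^p\\&\le\Big[\big(c/b+\gamma^mV(z)\big)^{1/p}+\Omega(r)-\psi(r)\Big]^p\\&\le\Big[\big(V(x)-\tau c\big)^{1/p}+\Omega(r)-\psi(r)\Big]^p.\end{aligned}\tag{22}$$
Concavity of the $p$-th root, the bound $V(x)\le Kc$, and (16) give
$$(V(x)+h)^{1/p}-(V(x)-\tau c)^{1/p}\ge\frac{h+\tau c}{p\,(V(x)+h)^{1-1/p}}\ge\Omega(r).$$
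So the last bracket in (22), which is non-negative, is at most $(V(x)+h)^{1/p}-\psi(r)$.

The map $s\mapsto(s^p+h)^{1/p}$ is $1$-Lipschitz on $[0,\infty)$. Therefore $(V(x)+h)^{1/p}-\psi(r)\le(V(y)+h)^{1/p}$ for every $y\in\mathbb X_i$. It follows that
$$\Phi(e)_i\le bV(y)+bh+\gamma^m\mu\eta=bV(y)+\mu\eta.$$
Taking the infimum over $y\in\mathbb X_i$ proves the claim.

Iterating the monotone contraction $\Phi$ from $e$ gives $w\le e$. For $y\in\mathbb X_i$,
$$W(y)\le w_i\le bV(y)+\mu\eta\le(1+\mu)J(y)+\mu\eta.$$
Finally, (18) is equivalent to $\beta\le1+\mu$ in Proposition 1(a). ∎

## APPENDIX III: PROOF OF THEOREM 3

By (4), the three Bellman bounds of Proposition 1 satisfy, respectively,
$$\Omega\le2\beta^{1/p}\omega,\qquad\Omega\le2\beta^{1/p}\omega_{(k+1)N},\qquad\Omega(r)\le\beta^{1/p}\big(L_l+(1+\gamma^{1/p}L_f)L_J\big)r.\tag{23}$$
In every case of the theorem, (4) and (23) give $\Omega(r)\le\Lambda r$ for a finite $\Lambda$ independent of $\eta$.

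If $x_i$ is not the last sample, then $r_i<D$, so equality holds in (16). Hence
$$r_i\ge\frac{h+\tau c}{p\Lambda\,(h+Kc)^{1-1/p}},\qquad c=c_m(x_i).\tag{24}$$

**Part (i).** For $p=1$, (24) gives $r_i\ge h/\Lambda$. Take $\Lambda=2\beta L_l/(1-\gamma L_f)$ in the first case and $\Lambda=\beta(L_l+(1+\gamma L_f)L_J)$ in the second. In both cases $h/\Lambda=\bar r$. By (21), the samples are more than $\bar r$ apart. A ball of radius $\bar r/2$ therefore contains at most one of them.

**Parts (ii) and (iii).** Suppose $\beta<1+\mu$. Then $0<\tau\le\mu/(1+\mu)$, and so $h/\tau\ge(1-\gamma)\eta$.

Put $\xi=h/\tau+c$. Then $h+\tau c=\tau\xi$ and $h+Kc\le K\xi$. Also $c\ge(q\|x_i\|)^p$ by (19). Thus (24) gives
$$r_i\ge\frac{\tau\,\xi^{1/p}}{pK\Lambda}\ge\varepsilon\max\{\rho,\|x_i\|\},\qquad\varepsilon=\frac{\tau q}{pK\Lambda},\qquad\rho=\frac{((1-\gamma)\eta)^{1/p}}{q}.$$

Group the samples by the integer $j\ge0$ for which $2^j\rho\le\max\{\rho,\|x_i\|\}<2^{j+1}\rho$. The samples in group $j$ have norm below $2^{j+1}\rho$. By (21), they are more than $\varepsilon2^j\rho$ apart. Comparing volumes shows that there are at most $(1+4/\varepsilon)^d$ of them. Consequently
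$$n\le\Big(1+\frac{4pK\Lambda}{\tau q}\Big)^d\Big(1+\log_2\max\Big\{1,\ \frac{\max_{x\in\mathbb X}\|x\|}{\rho}\Big\}\Big).\tag{25}$$

For (ii), the ratio $\beta$ in Proposition 1(b) tends to $1/(1-\theta)<1+\mu$ as $k\to\infty$. Fix an admissible $k$ with $\beta<1+\mu$. Then only $\rho$ depends on $\eta$ in (25).

For (iii), we have $\beta\le3/2$ and $\tau\ge\mu/4$. Both $K$ and $\Lambda$ are bounded in terms of the listed constants, and (25) gives the claim. ∎

## APPENDIX IV: PROOF OF THEOREM 4

### Part (i)

**Construction.** Since $\theta>\mu/(1+\mu)$, we have $\sum_{k\ge0}\theta^k>1+\mu$. We can therefore choose $\epsilon>0$ and an integer $Q$ such that
$$\vartheta:=\frac{\theta}{(1+\epsilon)^{N+1}}>\epsilon,\qquad\Sigma:=\sum_{k<Q}\vartheta^k>(1+\mu)(1+\epsilon).$$
Choose $A>0$ with
$$A\Sigma>(1+\mu)(1+\epsilon)A+\mu\eta.\tag{26}$$

The states are an absorbing state $\partial$ and the integer triples $(t,k,j)$ with $0\le k<Q$, $0\le j<N$ and $0\le t\le kN+j$. The *price* of a triple is
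$$P=A\,\vartheta^k\Big(\frac{1+\epsilon}{\gamma}\Big)^t.$$
Its *next level* is the state $(t+1,k+1,0)$, read as $\partial$ when $k+1=Q$.

The inputs are *pay*, *wait*, and $2Q$ *probes*. One probe $u^\star$ is distinguished, and the family is indexed by $u^\star$. At a triple, the inputs act as follows.

| Input | Cost | Successor |
|---|---|---|
| pay | $P$ | next level |
| wait, if $j<N-1$ | $0$ | $(t+1,k,j+1)$ |
| wait, if $j=N-1$ | $(1+\epsilon)P$ | next level |
| probe other than $u^\star$ | $(1+\epsilon)P$ | next level |
| $u^\star$ | $(1+\epsilon)P$ | $\partial$ |

At $\partial$, waiting is free and every other input costs $1$.

Embed the states as unit coordinate vectors with the maximum norm. Then $L_f=1$, so (H1) holds. Since all sets are finite, the other Lipschitz conditions hold with constants independent of $u^\star$.

**The plans.** Start from a triple with price $P$. Every input sequence incurs its first charge at some step $s\le N-1$. The discounted charge is at least $(1+\epsilon)^sP$, and it equals $P$ only for an immediate payment. The unique optimal plan is therefore to pay and then wait $N-1$ times. This plan does not depend on $u^\star$. It has $c_1=J_N=P$, so (H3) holds with $v=1$.

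The input $u^\star$ shows that $P\le J\le(1+\epsilon)P$ at every triple. The plan ends at $\partial$ or at a triple with price
$$\vartheta(1+\epsilon)^N\gamma^{-N}P=\frac{CP}{1+\epsilon}.$$
This proves (7). At $\partial$, the plan always waits and all optimal costs vanish.

**Value decay.** If $k=Q-1$, an immediate payment is the unique optimal first input. If $k<Q-1$, applying $u^\star$ at once costs $(1+\epsilon)P$. Waiting for free and then applying $u^\star$ costs at least $(1+\epsilon)^2P$. Every other sequence is charged at two levels, and costs at least $(1+\vartheta)P>(1+\epsilon)P$. So optimal trajectories reach $\partial$ in one step, and (H2) holds.

**Failure of the learner.** Draw $u^\star$ uniformly. No solve depends on $u^\star$, so the output policy $\pi$ is independent of it.

Run $\pi$ from $x_0=(0,0,0)$ in the auxiliary system where every probe leads to the next level. Before absorption, this run is charged exactly $Q$ times. It therefore uses at most $Q$ probes before absorption and costs at least $A\Sigma$.

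With probability at least $1/2$, $u^\star$ is not among these probes, and the true run is the same. In that event $J_\pi(x_0)\ge A\Sigma$, while $J(x_0)\le(1+\epsilon)A$. By (26), the criterion (5) fails. Hence some fixed $u^\star$ gives failure probability at least $1/2$.

### Parts (ii) and (iii)

Let $\mathbb X=[0,1]^d$ with the maximum norm, $\mathbb U=\{0,1\}$ and $f\equiv0$. Take $M$ disjoint open balls in $(0,1)^d$, with centers $z_k$ and radii $\rho_k$. For $\sigma\in\{0,1\}^M$, define
$$g_\sigma(x,u)=\max\Big(\{0\}\cup\{\rho_k-\|x-z_k\|:\ \sigma_k\ne u\}\Big),\qquad l(x,u)=\big(q\|x\|+g_\sigma(x,u)\big)^p.$$
We take $q=0$ and $p=1$ in (ii), and $q=1$ in (iii).

The function $l^{1/p}$ is $(1+q)$-Lipschitz in $x$, and $l(0,u)=0$. At every $x$, some input has $g_\sigma=0$. Hence $J(x)=J_N(x)=c_1(x)=(q\|x\|)^p$. All the required assumptions follow, for any $L_f\in(0,1/\gamma)$.

Let the solver break ties in favor of input $0$. A solve inside ball $k$ then depends only on $\sigma_k$, and a solve outside the balls does not depend on $\sigma$.

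Draw $\sigma$ uniformly. After fewer than $M$ solves, some ball $k$ has not been queried. Conditionally on the learner's observations and randomness, $\sigma_k$ is uniform. So $\pi(z_k)\ne\sigma_k$ with probability at least $1/2$. It remains to choose the balls so that any such mistake violates (5). Averaging then gives a fixed $\sigma$ on which the learner fails with probability at least $1/2$.

For (ii), place $\lfloor1/(4\mu\eta)\rfloor^d$ balls of radius $2\mu\eta$ on a grid. A mistake costs $2\mu\eta$, while $J=0$.

For (iii), consider the cubes $[2^{-j},2^{1-j}]^d$ for $1\le j\le\lfloor p^{-1}\log_2(1/\eta)\rfloor$. In cube $j$, place $\lfloor1/(12\mu)\rfloor^d$ balls of radius $6\mu2^{-j}$ on a grid. Every center satisfies $J(z_k)\ge\eta$ and $\rho_k\ge3\mu\|z_k\|$. A mistake therefore gives
$$J_\pi(z_k)\ge(1+3\mu)^pJ(z_k)>(1+\mu)J(z_k)+\mu\eta.\qquad∎$$
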